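# A Short Proof of the Greedy Guarantee for Mobility-Aware Caching in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile users who cache coded file segments can exchange them over device-to-device (D2D) links when they meet. Wang, Zhang, Song and Letaief showed that, for independent Poisson contacts, maximizing the resulting *data offloading ratio* is a monotone submodular maximization problem over a matroid, so that greedy placement attains at least half of the optimum. We give a short, self-contained proof of this result. An additional segment helps a requester exactly when the link has room for it and the file is still incomplete. This event can only shrink as the caches fill, which proves submodularity, and its probability gives the formula used by the greedy algorithm. Submodularity and the ratio $\frac12$ hold for every joint distribution of the integer link budgets, provided that the budgets do not depend on the placement. Independence is used only to factor the formula and evaluate it efficiently.

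**Index Terms:** Coded caching placement, D2D networks, greedy algorithm, submodularity, user mobility.

## I. Introduction

Repeated requests for popular files consume much of the capacity of a cellular network. Storing parts of these files on mobile devices lets users serve each other and relieves the base station (BS). Encounters between users are random and brief, however, so a file may have to be assembled from several partial transfers. The value of one cached segment therefore depends on the mobility pattern and on the contents of all the other caches.

Wang, Zhang, Song and Letaief [1] proved that this dependence has diminishing returns. Their main result consists of an exact formula for the gain of one segment, a reformulation as monotone submodular maximization over a matroid [1, Lemmas 4–6], and the resulting $\frac12$-approximation [1, Sec. IV-C]. In this paper, we prove all of these statements from the definitions.

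### A. Related Works

Submodular maximization was applied to caching at fixed helpers in [2]. The model of [1] adds moving helpers, coded segments and limited transfers. Later submodularity results concern different objectives, namely whole-file caching with random contact durations [3] and the placement of one typical user among random neighbors [4]. Deng *et al.* [5] studied a cost-minimization variant through a lower bound and a user-by-user algorithm.

We know of two ways to obtain submodularity for the objective of [1]. The first is the original proof [1, Appendices B and C]. It expands each expectation over the number of collected segments, splits the gain into two parts, treats two divisibility cases, and recombines the terms. A second argument then compares the gains at two placements.

The second way is shorter and uses general closure rules. A nondecreasing concave function of a monotone submodular function is monotone submodular [6, Theorem 5.4], and so are sums and averages of monotone submodular functions. Applying these rules to each layer of the objective proves submodularity, and we regard this derivation as known. It places the work in the composition theorem, and it leaves the gain formula needed by the algorithm to be derived separately.

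The ideas behind our proof are classical. Fixing the random outcome before averaging is a standard device, used for example by Kempe, Kleinberg and Tardos [7]. For fixed contacts, the number of useful segments is the rank function of a truncated partition matroid, and rank increments are zero or one [8]. Our analysis of the greedy algorithm is the argument of Fisher, Nemhauser and Wolsey [9], specialized to cache constraints. None of these results is assumed below.

### B. Contributions

Our contribution is a simplification, obtained by keeping the marginal gain in terms of a single event for each requester.

- We derive this form of the gain directly from the two minima in the objective. Monotonicity and submodularity can then be read off, with no distribution to expand and no composition theorem. Under independence, the same identity factors into the formula of [1, Lemma 4].
- We obtain the matroid reformulation and the ratio $\frac12$ for arbitrary random integer link budgets that do not depend on the placement. This includes the Poisson model of [1].
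- For independent budgets with known distributions, we also recover the running time in [1], with the cubic dependence on the number of users in each iteration reduced to a quadratic one.

The NP-hardness result and the dynamic programming benchmark of [1] are separate results, which we neither use nor reprove.

### C. Organization

Section II describes the model. Section III contains the whole proof of the main result, and Section IV concludes. The operation count is given in the Appendix.

## II. System Model and Problem Formulation

This section recalls the model of [1], with weaker assumptions on mobility. We write $\mathbb N=\{0,1,2,\dots\}$.

### A. User Mobility Model

Let $\mathcal D=\{1,\dots,N_u\}$ be the set of users. The *link budget* $b_{i,j}$ is the number of segments that user $j$ is able to send to user $i$ before the deadline $T^d$. The budgets are random variables with values in $\mathbb N\cup\{\infty\}$, and they do not depend on the placement. Unless stated otherwise, their joint distribution is arbitrary.

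The model of [1] is the case $b_{i,i}=\infty$ and $b_{i,j}=B_{i,j}M_{i,j}$ for $j\ne i$. Here each contact carries $B_{i,j}\in\mathbb N$ segments. The number of contacts $M_{i,j}$ is Poisson with mean $\lambda_{i,j}T^d$, independently over pairs of users.

### B. Caching Strategy and File Delivery Model

A request is for file $f\in\mathcal F=\{1,\dots,N_{file}\}$ with probability $p_f$. Any $K_f\ge1$ coded segments recover this file, and all cached segments are distinct. A *placement* is a matrix $X=(x_{j,f})\in\mathbb N^{\mathcal D\times\mathcal F}$, where $x_{j,f}$ counts the segments of file $f$ held by user $j$. When user $i$ requests file $f$, it can collect

$$
u_{i,f}(X)=\sum_{j\in\mathcal D}\min(b_{i,j},x_{j,f}) \tag{1}
$$

segments. At most $K_f$ of them are useful, and the BS supplies any shortfall.

### C. Problem Formulation

With $w_f=p_f/(N_uK_f)\ge0$, the data offloading ratio is

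$$
R(X)=\sum_{f\in\mathcal F}w_f\sum_{i\in\mathcal D}\mathbb E\big[\min\big(u_{i,f}(X),K_f\big)\big]. \tag{2}
$$

Each cache has room for $C$ segments, where $C$ is a positive integer. The placement problem is

$$
\max_{X\in\mathbb N^{\mathcal D\times\mathcal F}}R(X)
\quad\text{s.t.}\quad
\sum_{f\in\mathcal F}x_{j,f}\le C\ \ \forall j,\qquad x_{j,f}\le K_f\ \ \forall j,f. \tag{3}
$$

A placement that meets these constraints is *feasible*. Note that (2) is defined for infeasible placements too, and that $R(0)=0$. Inequalities and maxima of matrices are taken entrywise.

## III. Submodularity and Greedy Placement for Mobility-Aware Caching

We first recall two definitions. We then compute the gain of one segment, and use it to reformulate problem (3) and analyze the greedy algorithm.

### A. Submodular Functions and Matroid Constraints

Let $S$ be a finite set.

**Definition 1.** A function $g:2^S\to\mathbb R$ is *monotone submodular* if, whenever $A\subseteq A'\subseteq S$ and $y\in S\setminus A'$,

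$$
g(A\cup\{y\})-g(A)\ \ge\ g(A'\cup\{y\})-g(A')\ \ge\ 0 .
$$

**Definition 2.** A nonempty family $\mathcal I\subseteq2^S$ defines a *matroid* if it is closed under taking subsets and, for all $A,A'\in\mathcal I$ with $|A|<|A'|$, some $y\in A'\setminus A$ satisfies $A\cup\{y\}\in\mathcal I$.

### B. Problem Reformulation

Let $e_{j,f}$ be the matrix with a one in position $(j,f)$ and zeros elsewhere. The gain of one more segment of file $f$ at user $j$ is $\Delta_{j,f}(X)=R(X+e_{j,f})-R(X)$. The following identity is the key step.

**Lemma 1.** *For every placement $X$,*

$$
\Delta_{j,f}(X)=w_f\sum_{i\in\mathcal D}\Pr\big[\,x_{j,f}<b_{i,j}\ \text{ and }\ u_{i,f}(X)<K_f\,\big]. \tag{4}
$$

*If $b_{i,1},\dots,b_{i,N_u}$ are independent for each $i$, then*

$$
\Delta_{j,f}(X)=w_f\sum_{i\in\mathcal D}\Pr\big[x_{j,f}<b_{i,j}\big]\,
\Pr\Big[\sum_{l\ne j}\min(b_{i,l},x_{l,f})\le K_f-x_{j,f}-1\Big]. \tag{5}
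$$

*Proof.* Fix the budgets and raise $x_{j,f}$ by one. By (1), the integer $u_{i,f}$ rises by one if $x_{j,f}<b_{i,j}$, and is otherwise unchanged. Hence $\min(u_{i,f},K_f)$ rises by one on the event in (4), and is otherwise unchanged. Other files are unaffected, so taking expectations gives (4).

When $x_{j,f}<b_{i,j}$, the $j$-th term of (1) equals $x_{j,f}$. The event in (4) is thus the intersection of the two events in (5), which involve disjoint sets of budgets. ∎

Formula (5) is the formula of [1, Lemma 4], because $x<BM$ is equivalent to $M\ge\lceil(x+1)/B\rceil$ for integers $x$, $M$ and $B\ge1$. In that model, the first factor is $1$ when $i=j$, and it is $0$ when $i\neq j$ and $B_{i,j}=0$.

**Lemma 2.** *If $X\le X'$, then $\Delta_{j,f}(X)\ge\Delta_{j,f}(X')\ge0$ for all $j$ and $f$.*

*Proof.* Since $x_{j,f}\le x'_{j,f}$ and $u_{i,f}(X)\le u_{i,f}(X')$, the event in (4) for $X'$ is contained in the event for $X$. ∎

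To express this in terms of sets, we use the ground set of [1],

$$
S=\{y_{j,f,k}: j\in\mathcal D,\ f\in\mathcal F,\ 1\le k\le K_f\}.
$$

Let $S_j$ consist of the elements with first index $j$. For $Y\subseteq S$, let $X(Y)$ have entries $x_{j,f}=|\{k:y_{j,f,k}\in Y\}|$, and put

$$
g(Y)=R(X(Y)),\qquad \mathcal I=\{Y\subseteq S:\ |Y\cap S_j|\le C\ \text{ for all } j\}.
$$

The map $Y\mapsto X(Y)$ sends $\mathcal I$ onto the feasible placements. Problem (3) is therefore equivalent to $\max_{Y\in\mathcal I}g(Y)$.

**Lemma 3.** *The function $g$ is monotone submodular, and $\mathcal I$ defines a matroid.*

*Proof.* Adding $y_{j,f,k}\notin Y$ to $Y$ gains $\Delta_{j,f}(X(Y))$, and $A\subseteq A'$ implies $X(A)\le X(A')$. So the first claim is Lemma 2.

The family $\mathcal I$ contains $\varnothing$ and is closed under taking subsets. If $A,A'\in\mathcal I$ and $|A|<|A'|$, then $|A\cap S_j|<|A'\cap S_j|\le C$ for some $j$. Any element of the nonempty set $(A'\setminus A)\cap S_j$ can then be added to $A$. ∎

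### C. Greedy Algorithm for Mobility-Aware Caching

Call a pair $(j,f)$ *admissible* at $X$ if $X+e_{j,f}$ is feasible.

> **Algorithm 1: Greedy placement**
>
> 1. Start from $X=0$.
> 2. While an admissible pair exists, choose one with the largest $\Delta_{j,f}(X)$, breaking ties arbitrarily, and replace $X$ by $X+e_{j,f}$.

This is [1, Algorithm 3] written in terms of segment counts. Our stopping rule also covers the trivial case $\sum_fK_f<C$. We can now state the main result.

**Theorem 1.** *Let the budgets $b_{i,j}\in\mathbb N\cup\{\infty\}$ have any joint distribution that does not depend on the placement. Then problem (3) is equivalent to maximizing the monotone submodular function $g$ over the matroid $(S,\mathcal I)$. Moreover, the output $\hat X$ of Algorithm 1 satisfies*

$$
R(\hat X)\ \ge\ \tfrac12\,R(Z)\qquad\text{for every feasible placement } Z .
$$

*Proof.* The first claim is Lemma 3. For the second, pass from $\hat X$ to $\max(\hat X,Z)$ by adding the missing segments one at a time. We charge each addition to an iteration of the algorithm.

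Suppose that $e_{j,f}$ is added to the current matrix $X'\ge\hat X$. Then $\hat x_{j,f}<z_{j,f}\le K_f$. As the algorithm has stopped, the cache of user $j$ must be full in $\hat X$, so exactly $C$ iterations selected user $j$. Each of them started from a placement $X\le\hat X$ at which $(j,f)$ was admissible. By the greedy rule and Lemma 2, each gained at least

$$
\Delta_{j,f}(X)\ \ge\ \Delta_{j,f}(X').
$$

Since $Z$ is feasible, at most $C$ segments are added at user $j$. Every addition can therefore be charged to a different iteration, which selected the same user and gained at least as much. The gains of all iterations sum to $R(\hat X)$. Since $R$ is nondecreasing by Lemma 2,

$$
R(Z)\ \le\ R\big(\max(\hat X,Z)\big)\ \le\ R(\hat X)+R(\hat X). \qquad ∎
$$

### D. Complexity Analysis

For a general joint distribution, Theorem 1 does not assert that the gains can be computed efficiently. Under independence, they can be computed from (5). Let $K_{\max}=\max_fK_f$.

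**Proposition 1.** *Suppose that $b_{i,1},\dots,b_{i,N_u}$ are independent for each $i$, and that the probabilities $\Pr[b_{i,j}=t]$ are given for $0\le t<K_{\max}$. Then Algorithm 1 can be run with*

$$
\mathcal O\big(N_uC\,(N_u^2K_{\max}^2+N_{file})\big)
$$

*arithmetic operations and comparisons.*

*Proof.* See the Appendix. ∎

In the Poisson model, these probabilities are available in closed form. The corresponding bound in [1, Sec. IV-D] is $\mathcal O\big(N_uC(N_u^3K_{\max}^2+N_{file})\big)$.

## IV. Conclusions

We reproved the gain formula, the submodular reformulation and the greedy guarantee of [1]. The gain of a segment is a weighted sum of probabilities that a link has spare room while a file is incomplete, and these events shrink as segments are added. Consequently, the ratio $\frac12$ also holds for correlated contacts and random contact durations, as long as delivery follows (1) with integer budgets that do not depend on the placement.

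## Appendix

### A. Proof of Proposition 1

For a file $f$, consider the polynomials $Q_{i,l}(s)=\mathbb E\big[s^{\min(b_{i,l},x_{l,f})}\big]$. Each is obtained from the given probabilities in $\mathcal O(K_{\max})$ operations. By independence, the second probability in (5) is the sum of the coefficients of degree less than $K_f-x_{j,f}$ in

$$
\Big(\prod_{l<j}Q_{i,l}(s)\Big)\Big(\prod_{l>j}Q_{i,l}(s)\Big).
$$

For each $i$, storing the prefix and suffix products yields these $N_u$ polynomials, modulo $s^{K_f}$, in $\mathcal O(N_u)$ multiplications. Each multiplication costs $\mathcal O(K_{\max}^2)$. Thus all $N_u$ gains for one file cost $\mathcal O(N_u^2K_{\max}^2)$. By (4), an iteration changes only the gains for the selected file.

The initial gains $\Delta_{j,f}(0)=w_f\sum_i\Pr[b_{i,j}>0]$ cost $\mathcal O(N_u^2+N_uN_{file})$ in total. Within the same bound, we build for each user a heap of its admissible files, keyed by gain. An iteration compares the tops of the heaps of the users with free space, and then updates or deletes at most one entry in each heap. This costs $\mathcal O(N_u(1+\log N_{file}))$, which is $\mathcal O(N_u^2+N_{file})$ because $N_u\log N_{file}\le N_u^2+\log^2N_{file}$. There are at most $N_uC$ iterations, and the bound follows. ∎

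## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, pp. 8402–8413, 2013.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," arXiv:1806.04069, 2018.

[4] J. Song and W. Choi, "Mobility-aware content placement for device-to-device caching systems," arXiv:2001.00442, 2020.

[5] T. Deng, G. Ahani, P. Fan, and D. Yuan, "Cost-optimal caching for D2D networks with user mobility: Modeling, analysis, and computational approaches," arXiv:1705.10728, 2017.

[6] J. Bilmes and W. Bai, "Deep submodular functions," arXiv:1701.08939, 2017.

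[7] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003, pp. 137–146.

[8] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, pp. 73–87, 1978.
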